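# Disturbance Margins of Saturation-Weighted Multivariable Super-Twisting Control with Fixed Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

A manipulator whose payload changes abruptly can spend long intervals at its torque limits. A recent multivariable super-twisting algorithm (STA) counters the resulting windup by weighting its integrand with the squared saturation coefficient. This study asks what fraction of the actuator limit an arbitrary bounded load may then reach without destroying global ultimate boundedness. The question is treated for first-order sliding dynamics with constant inertia, fixed gains and an unfiltered coefficient, with the weight raised to a power $q$. The published choice $q=1$ turns out to be critical. For identity inertia, the margin is zero if $q<1$ and lies strictly between zero and one if $q=1$. In the latter case it is computed exactly for one channel and enclosed by explicit bounds that do not depend on the number of channels. It is also computed exactly in every dimension for loads in a Euclidean ball, on an explicit range of gains. For $q>1$ the margin is the full actuator limit, for all positive gains and every unknown constant symmetric positive definite inertia matrix.

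**Keywords:** super-twisting control, actuator saturation, integral windup, disturbance margin, multivariable systems

## 1 INTRODUCTION

In payload handling, the load on a joint can jump repeatedly by a large part of the available torque. For such tasks, Kashyap and Keshavan [1] combine a fractional-power version [3] of the STA [2] with a multiplicative anti-windup mechanism: each integrator is slowed according to how deeply its channel is saturated. They credit the saturation coefficient to Shao et al. and its filtered form to a scalar design of Keshavan (references 20 and 14 of [1]). Their feasibility condition asks, in essence, that the actuator exceed the load. That condition is derived for a relay controller, which has no integrator. It leaves open how much of the actuator the weighted integrator can actually use.

Related results are summarized in Table 1. The conditioned STA [4, 5] rejects Lipschitz loads of any amplitude below the actuator limit, under an amplitude-dependent gain condition. It is scalar, and so applies channel by channel to decoupled plants. The multivariable stability results [6, 7, 8] assume unlimited actuation. Shi and Saberi [9] showed that a double integrator under saturated linear feedback is not input-to-state stable even for small disturbances, which anticipates the zero margin found below for weak weighting. To the author's knowledge, the margin of the weighted integrator has not been studied, even for one channel.

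**Table 1.** Scope of related results.

| Study | Multivariable | Saturation | Loads | Condition on load amplitude |
|---|---|---|---|---|
| Conditioned STA [4, 5] | No | Yes | Lipschitz | Sufficient, gain-dependent |
| Multivariable STA [6–8] | Yes | No | Derivative bounds | Not applicable |
| Weighted STA [1] | Yes | Yes | Bounded | Derived for a relay |
| This study, $q=1$, identity inertia | Yes | Yes | Bounded | Two-sided; exact in the cases below |
| This study, $q>1$, constant inertia | Yes | Yes | Bounded | Exact, gain-independent |

The contributions concern fixed gains and, unless noted, the unfiltered coefficient.

1. *A load threshold below the actuator limit.* For identity inertia, an explicit number $\overline\kappa<1$ is found above which a piecewise constant load drives the loop from rest into unbounded oscillation. Divergence from large initial states persists for every filter constant. The gains enter $\overline\kappa$ only through the ratio $k_1^2/k_2$.

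2. *Dimension-free guarantees.* For identity inertia, a separable non-quadratic Lyapunov function gives a lower bound on the margin that is independent of the number of channels and of their limits. It also shows that $\overline\kappa$ is exact for one channel, and in every dimension for Euclidean-bounded loads under the gain condition (13).

3. *Recovery of the full actuator range.* With identity inertia, every smaller power of the weight has margin zero. Every larger power has margin one, for all gains and every constant symmetric positive definite inertia matrix.

4. *Exact sliding.* For the classical exponent $1/2$, identity inertia and $q\ge1$, Lipschitz loads below the margin are rejected globally in finite time once the gains are scaled up sufficiently.

Following an extremal half-turn and gluing first integrals are established devices for planar systems [10, 11], and the fractional-power coordinates are those of [12]. The multivariable estimates are the main technical addition here.

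Section 2 formulates the problem, Section 3 proves the results, Section 4 evaluates them and states their limits, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations, Definitions and Lemmas

The Euclidean norm is $\|\cdot\|$, and $\lceil s\rfloor^r=\|s\|^{r-1}s$. Throughout,

$$\tfrac12\le\alpha<1,\qquad \beta=2\alpha-1,\qquad \nu=(1-\alpha)/\alpha\in(0,1].$$

The map $\mathrm{sat}$ clips component $i$ to $[-U_i,U_i]$, with $U_*=\min_i U_i>0$ and $U^*=\max_i U_i$. Solutions are absolutely continuous, in Filippov's sense when $\beta=0$, and differential inequalities hold almost everywhere. Unindexed $c,C$ are positive constants that may change between occurrences.

For $m>0$, consider the planar system

$$y'=z-y,\qquad z'=-y/m.\tag{1}$$

Let $T_+(m)$ be its travel time from $(0,1)$ to the line $z=y$, and $T_-(m)$ its travel time from $(1,1)$ to the axis $y=0$. With $\omega=\sqrt{|4/m-1|}$,

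$$T_+=\frac{2\arctan\omega}{\omega},\qquad T_-=\frac{2(\pi-\arctan\omega)}{\omega}\qquad(m<4).$$

For $m>4$, $T_+=2\,\mathrm{artanh}(\omega)/\omega$. Also $T_+(4)=2$, and $T_-=\infty$ for $m\ge4$.

*Lemma 1:* Let $m>0$, $\eta\in[0,1]$ and $m_\pm=(1\pm\kappa)m$. The equation

$$\frac{\eta+e^{T_+(m_+)}}{m_+}=\frac{\eta+e^{-T_-(m_-)}}{m_-}\tag{2}$$

has a unique root $\kappa=K(m,\eta)\in(0,1)$, and $K(m,\eta)>1-(1+\eta)/m$.

Fix this root, and let $p_0$ be the common value in (2). Label a point $(y,z)$ by $\chi=+1$ if $y(z-y)\ge0$ and by $\chi=-1$ otherwise. There are a bounded function $\tau(y,z)$ and an even, positive definite $C^1$ function $W$, homogeneous of degree two and with Lipschitz gradient, such that

$$W_y=py,\qquad W_z=e^\tau(z-y),\qquad p=(\eta+e^\tau)/m_\chi.\tag{3}$$

Moreover $W(0,z)=z^2/2$, $W(y,y)=p_0y^2/2$, and

$$\frac{1+\eta}{m_+}\le p\le p_0\quad(\chi=+1),\qquad p_0\le p\le\frac{1+\eta}{m_-}\quad(\chi=-1).\tag{4}$$

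*Proof:* The derivative of $T_+-\ln m$ with respect to $\omega$ is $2(\omega-\arctan\omega)/\omega^2$ for $m<4$ and $2(\omega-\mathrm{artanh}\,\omega)/\omega^2$ for $m>4$. Hence $e^{T_+}/m$ decreases in $m$. Since $T_-$ is nondecreasing in $m$, the left side of (2) minus the right side is strictly decreasing in $\kappa$. This difference is continuous, is positive at $0$, and tends to $-\infty$ at $1$. So the root exists and is unique.

The form $Q_m=z^2-yz+y^2/m$ satisfies $Q_m'=-Q_m$ along (1). The trajectory from $(0,1)$ therefore meets $z=y$ at $y^2=me^{-T_+}$. This value is below one because $z$ decreases. Thus $p_0>1$, and (2) gives $m_-<1+\eta\le2$, which is the stated bound on $K$.

Work in $y\ge0$ and extend evenly. On $z\ge y$, let $\tau\in[0,T_+(m_+)]$ be the time elapsed since the axis $y=0$ along (1) with parameter $m_+$. On $z\le y$, let $-\tau\in[0,T_-(m_-)]$ be the time remaining to that axis with parameter $m_-$. In each sector $yz'-zy'=-Q_{m_\chi}<0$, so $\tau$ is a smooth function of the polar angle.

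The function $\frac12Q_{m_\chi}e^\tau$ is a first integral, so its gradient is a multiple of $(y/m_\chi,\,z-y)$. Euler's identity shows that the multiple is $e^\tau$. Put

$$W=\tfrac12Q_{m_\chi}e^\tau+\eta y^2/(2m_\chi).$$

Values and gradients match on $y=0$, and they match on $z=y$ by (2). The gradient is continuous, piecewise smooth and homogeneous of degree one, hence Lipschitz. The other claims follow from the ranges of $\tau$. $\square$

### 2.2 Problem Statement

Consider the sliding dynamics $M\dot s=u+d(t)$ in $\mathbb R^n$, where $M$ is constant, symmetric and positive definite. As in [1], the remaining terms of the plant are collected in the load $d$. The case $M=I$ is the model analyzed there, with the surrogate mass matrix scaled to the identity.

Freeze the adaptive gain of [1], as Remark 5 there describes for saturated intervals, and set the state-dependent factor $\rho_0$ to one. The control policy becomes

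$$\begin{gathered}u=\mathrm{sat}(\Sigma v),\qquad v=z-k_1\lceil s\rfloor^\alpha,\qquad \dot z=-k_2\Sigma^2\lceil s\rfloor^\beta,\\ h\dot\Sigma_i+\Sigma_i=\min\{1,U_i/|\Sigma_iv_i|\},\end{gathered}\tag{5}$$

where $\Sigma=\mathrm{diag}(\Sigma_i)$, $0<\Sigma_i\le1$, and $h$ is a small filter constant.

For $h=0$, the last equation has the unique positive solution $\Sigma_i^2=\lambda_i(v_i):=\min\{1,U_i/|v_i|\}$, and then $u=\mathrm{sat}(v)$. With $\Lambda=\mathrm{diag}(\lambda_i)$, this is the member $q=1$ of the family

$$M\dot s=\mathrm{sat}(v)+d,\qquad v=z-k_1\lceil s\rfloor^\alpha,\qquad \dot z=-k_2\Lambda^q\lceil s\rfloor^\beta,\qquad q\ge0.\tag{6}$$

All members coincide outside saturation. The member $q=0$ has no anti-windup action.

*Definition 1:* A class of measurable loads is *tolerated* if there is a compact set in which every solution of (6), for every load in the class, eventually remains. The margin $\kappa_\infty$ is the supremum of the $\kappa\in[0,1)$ for which the box class $|d_i|\le\kappa U_i$ is tolerated, with $\sup\emptyset=0$. The margin $\kappa_2$ is defined likewise for the ball class $\|d\|\le\kappa U_*$ used in [1].

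Clearly $\kappa_\infty\le\kappa_2$. No controller tolerates $\kappa=1$, since $d_j\equiv U_j$ makes $(Ms)_j$ nondecreasing.

Let $\gamma=k_1^2/k_2$. The adaptation in [1] leaves this ratio unchanged, and the gain condition there reads $\gamma>\beta^2/\alpha$. Measuring $s$ and $t$ in units of $k_1^{-1/\alpha}$ gives $k_1=1$ and $k_2=1/\gamma$. All proofs use these units. With $\theta=\|s\|^{\alpha-1}$ and $y=\theta s$, system (6) gives, for $s\ne0$,

$$v=z-y,\quad u=\Lambda v,\quad \dot z=-\frac\theta\gamma\Lambda^qy,\quad \dot y=\theta\Big[I-(1-\alpha)\frac{yy^\top}{\|y\|^2}\Big]\dot s.\tag{7}$$

Note that $\theta\|y\|=\|s\|^\beta$. Solutions exist for all time because $\dot s$ is bounded.

## 3 Main Result

The two thresholds of this study are

$$\overline\kappa=K(\alpha\gamma,0),\qquad \underline\kappa=K(\gamma,\nu).\tag{8}$$

Thus $\overline\kappa$ solves $\ln\frac{1+\kappa}{1-\kappa}=T_+((1+\kappa)\alpha\gamma)+T_-((1-\kappa)\alpha\gamma)$.

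### 3.1 Feasibility Analysis

We first construct loads that the actuator can overpower but the controller cannot withstand.

*Lemma 2:* Let $M=I$ and $0<\kappa<1$. In each of the following cases, a piecewise constant load with $\|d\|=\kappa U_*$ produces a solution with $s$ unbounded.

- (a) System (6) with $q=1$ and $\kappa>\overline\kappa$, starting from $s=z=0$.
- (b) The filtered law (5) with any $h>0$ and $\kappa>\overline\kappa$, starting from a suitable large state.
- (c) System (6) with $0\le q<1$, starting from a suitable large state.

*Proof:* Use a channel with limit $U=U_*$ and keep the others at zero. A *swing* starts at $s=0$, $z=Z\ge0$, applies $d=\kappa U$, and ends when $s$ returns to zero. During a swing $z$ decreases.

For (6), every swing ends. Otherwise $z\ge-\kappa U$ forever, since a smaller value would keep $\dot s$ below a negative constant. Also $s$ is bounded, because $\dot s<0$ when $y>Z+U$. Hence $\int s^\beta dt<\infty$, which forces $s\to0$ and $z\to-\kappa U$. The loop is then eventually unsaturated, and $(y,z+\kappa U)$ follows (1) with $m=\alpha\gamma$ in the clock $d\varsigma=\alpha\theta\,dt$. Exponential decay makes $\int dt=\int y^\nu d\varsigma/\alpha$ finite, a contradiction.

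At the end of a swing $\dot s\le0$, so $z=-Z'$ with $Z'\ge\kappa U$. We then reverse the load and repeat with opposite signs. It suffices to prove $Z'\ge(1+c)Z$. Indeed, as $Z\to\infty$ the peaks of $s$ tend to infinity: bounded peaks would bound $\dot z$ and keep $\dot s\ge\kappa U$ for arbitrarily long times. Since $|\dot s|\le2U$, the switching times do not accumulate.

*Case (a):* Take $W$ from Lemma 1 with $(m,\eta)=(\alpha\gamma,0)$. Then $e^\tau/\gamma=\alpha(1+\chi\overline\kappa)p$ and $\chi u=|u|$, so

$$\dot W=\alpha p\,s^\beta(\kappa U-\overline\kappa|u|)\ge c\Big|\frac{d}{dt}y^2\Big|.\tag{9}$$

Let $\hat y$ be the peak of $y$. Integration gives $Z'^2\ge Z^2+c\hat y^2$. The swing meets $z=y$, where $W\ge Z^2/2$, so $p_0\hat y^2\ge Z^2$. Thus $Z'^2\ge(1+c)Z^2$. From rest, the first swing already gives $Z'\ge\kappa U$.

*Case (b):* Put $w=\Sigma v$. While $v\ge0$, we have $\dot s\ge\kappa U$. While $-\kappa U<w\le0$, both $s$ and $\Sigma$ are nondecreasing and $\dot v$ is bounded above by a negative constant. So $w$ reaches $-\kappa U$. At that level $\dot s=0$, $\dot\Sigma\ge0$ and $\dot w<0$. Therefore $s$ has a single peak.

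The filter equation gives $\Sigma^2v=u-\frac h2v\frac d{dt}\Sigma^2$. The expression for $\dot W$ in (9) thus acquires the term $\frac h2G\frac d{dt}\Sigma^2$, where $G=y^{1-\nu}W_z/\gamma$. Let $R$ be the supremum of $|y|+|z|$ over the swing. Since $y$ has one peak, $z$ is monotone and $W_z$ is Lipschitz, both $|G|$ and its total variation are at most $CR^{2-\nu}$. Integration by parts yields

$$W(t)\ge Z^2/2+c\max_{[0,t]}y^2-CR^{2-\nu}.\tag{10}$$

Suppose that the swing never ends. The descent is then saturated for a finite total time, so $\Sigma\to1$. As before, $z\ge-\kappa U$ and $s\to0$, and also $z\le y$ during the descent. Hence $\limsup W\le U^2/2$. For large $Z$ this contradicts (10), since $R\le Z+\hat y$.

Applying (10) at $z=y$ and at the end of the swing gives

$$Z'^2\ge(1+c)Z^2+c\hat y^2-CR^{2-\nu}.$$

Since $Z\le R\le Z+Z'+\hat y$, the last term is absorbed for large $Z$.

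*Case (c):* The function $g(v)=(\mathrm{sat}(v)+\kappa U)/\lambda(v)^q$ is nondecreasing and vanishes at $-\kappa U$. It equals $(\mathrm{sgn}\,v+\kappa)U^{1-q}|v|^q$ for $|v|\ge U$. Along the swing, $d(y^2)/dz=-2\alpha\gamma g(z-y)$. Therefore $\hat y^2\le2\alpha\gamma(Z+U)g(Z)=O(Z^{q+1})$, so $\hat y=o(Z)$. Moreover,

$$0=\int_{-Z'}^Zg(z-y)\,dz\ge\int_{-Z'-\hat y}^{Z-\hat y}g(v)\,dv.$$

It follows that $(1-\kappa)(Z'+\hat y)^{q+1}\ge(1+\kappa)(Z-\hat y)^{q+1}-C$, which proves the claim for large $Z$. $\square$

*Remark 1:* In case (a) the actuator strictly exceeds the load, yet $\inf_t\Sigma(t)=0$. A time-uniform positive lower bound on the saturation coefficient, as used in [1], is therefore a property of the closed loop that needs its own proof. Lemma 2 concerns frozen gains and makes no claim about the loop with adaptation active.

### 3.2 Multivariable Lyapunov Design

Let $q=1$ and $M=I$. The channels run on different clocks $\lambda_i$ and interact through $\|s\|$. With $W$ from Lemma 1, set

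$$V=\sum_iW(y_i,z_i),\qquad \pi_i=\frac{y_i^2}{\|y\|^2},\qquad \bar p=\sum_i\pi_ip_i,\qquad b_i=p_i+\nu(p_i-\bar p).$$

Equations (3) and (7) give

$$\dot V=\theta\sum_iy_i\big[\alpha b_i(u_i+d_i)-e^{\tau_i}u_i/\gamma\big].\tag{11}$$

All coupling is contained in the single number $\bar p$, which (4) bounds independently of $n$. A quadratic form with a cross term $y_iz_i$ lacks this property, because $W_y/y$ would be unbounded.

*Lemma 3:* Let $\mathcal N=\{i:|v_i|<U_i\}$. A box or ball class with $\kappa<1$ is tolerated if, for its loads and for $s\neq0$,

$$\dot V\le\theta\Big[-c\|y\|+C\sum_{i\in\mathcal N}|y_i|\Big].\tag{12}$$

*Proof:* The energy $E=\|y\|^2/(2\alpha\gamma)+\|z\|^2/2$ satisfies $\dot E=(\theta/\gamma)\sum_i(y_id_i-\lambda_iy_i^2)$, and $\lambda_i=1$ on $\mathcal N$. For small $\delta>0$, the function $\mathcal V=V+\delta E$ thus satisfies

$$\dot{\mathcal V}\le\theta\big[-c\|y\|+C\min\{1,\|y\|\}\big].$$

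This function is proper. It is locally Lipschitz in $(s,z)$, since its $s$-gradient is $O(\|s\|^\beta)$. At almost every time with $s=0$ we have $\dot s=0$, hence $|z_i|\le U_i$, and $\dot{\mathcal V}$ is bounded there. So there are positive constants $R,c_1,C_1$ with $\dot{\mathcal V}\le-c_1$ for $\|s\|>R$ and $\dot{\mathcal V}\le C_1$ always.

Put $t_0=2R/((1-\kappa)U_*)$ and choose $T$ with $c_1(T-t_0)-C_1t_0\ge1$. Suppose that $\mathcal V(t)\ge B$ and that $s$ visits the ball $\|s\|\le R$ during $[t,t+T]$. Then $s$ and $\dot z$ are bounded on this interval independently of $B$. If $B$ is large, some $|z_j|$ therefore exceeds $|y_j|+U_j$ throughout. The coordinate $s_j$ then moves monotonically at speed at least $(1-\kappa)U_j$, so at most time $t_0$ is spent in the ball.

Consequently $\mathcal V(t)\ge B$ implies $\mathcal V(t+T)\le\mathcal V(t)-1$, whether or not the ball is visited. Eventually $\mathcal V\le B+2C_1T$. $\square$

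The next lemma expresses that a load in a ball gains nothing by spreading over several channels. It uses the condition

$$\nu\max\Big\{e^{T_-}-1,\ \ 1-e^{-T_+},\ \ \tfrac{1+\overline\kappa}{2}(e^{T_+}-1)\Big\}\le\overline\kappa,\qquad T_\pm=T_\pm\big((1\pm\overline\kappa)\alpha\gamma\big).\tag{13}$$

*Lemma 4:* Take $(m,\eta)=(\alpha\gamma,0)$ and put $a_i=p_i-\chi_i\nu(p_i-\bar p)/\overline\kappa$. If $n=1$ or (13) holds, then $a_i\ge0$ and

$$\Big(\sum_i\pi_ib_i^2\Big)^{1/2}\le\sum_i\sqrt{\pi_i}\,a_i.$$

*Proof:* For $n=1$, $a_1=b_1=p_1$. Otherwise put $p_*=p_0e^{-T_+}$. By (2) and (4), $p_i\in[p_*,p_0]$ if $\chi_i=+1$, and $p_i\in[p_0,p_0e^{T_-}]$ if $\chi_i=-1$. Hence $\chi_i(p_i-\bar p)$ is at most $p_i(1-e^{-T_+})$ in the first case and at most $p_i(e^{T_-}-1)$ in the second. So $a_i\ge0$ by (13). Also

$$a_i+b_i=(1+\chi_i\overline\kappa)p_i+(1-\chi_i\overline\kappa)a_i\ge0.$$

With $f_i=\nu(1+\chi_i/\overline\kappa)(a_i+b_i)$, we have

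$$\sum_i\pi_i(b_i^2-a_i^2)=\sum_i\pi_i(p_i-\bar p)f_i=\sum_{i<j}\pi_i\pi_jD_{ij},\qquad D_{ij}=(p_i-p_j)(f_i-f_j).$$

We claim that $D_{ij}\le4a_ia_j$. If the labels differ, then $D_{ij}\le0$, since the channel labeled $-1$ has the larger $p$ and a nonpositive $f$, while the other has a nonnegative $f$. If the labels agree, then

$$D_{ij}=(b_i-b_j)^2-(a_i-a_j)^2.$$

For two labels $-1$ this is nonpositive, because $1+\nu\le1+\nu/\overline\kappa$.

For two labels $+1$ it suffices to show $|b_i-b_j|\le a_i+a_j$. Since $\bar p\ge p_*$, this follows from

$$(1+\nu)(p_i-p_j)\le p_i+p_j-\frac{\nu}{\overline\kappa}(p_i+p_j-2p_*)\qquad(p_*\le p_j\le p_i\le p_0).$$

This linear inequality need only be checked at the three vertices. It is trivial at $(p_*,p_*)$. At $(p_0,p_0)$ and $(p_0,p_*)$ it is given by the second and third entries of (13).

Finally $2\sqrt{\pi_i\pi_j}\le1$ for $i\ne j$, so

$$\sum_i\pi_ib_i^2\le\sum_i\pi_ia_i^2+4\sum_{i<j}\pi_i\pi_ja_ia_j\le\Big(\sum_i\sqrt{\pi_i}\,a_i\Big)^2.\qquad\square$$

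### 3.3 Stability analysis

**Theorem 3.1.** *Consider (6) with any $n\ge1$, any limits $U_i>0$ and any gains $k_1,k_2>0$.*

*(i) If $0\le q<1$ and $M=I$, then $\kappa_\infty=\kappa_2=0$.*

*(ii) If $q=1$ and $M=I$, then*

$$0<\underline\kappa\le\kappa_\infty\le\kappa_2\le\overline\kappa<1.$$

*Both margins equal $\overline\kappa$ when $n=1$. Under (13), $\kappa_2=\overline\kappa$ for every $n$.*

*(iii) If $q>1$, then $\kappa_\infty=\kappa_2=1$ for every constant symmetric positive definite $M$. For each $\kappa<1$ there are constants $B,C$, depending on the gains only through $\gamma$, such that every load with $|d_i|\le\kappa U_i$ gives*

$$\|s(t)\|\le Bk_1^{-1/\alpha}\qquad\text{for all }t\ge C\big(\|s(0)\|+(\|z(0)\|/k_1)^{1/\alpha}\big).\tag{14}$$

*Proof:* Lemma 2 gives (i) and the upper bound in (ii). Three cases remain.

*Case (a): the lower bound in (ii).* Let $|d_i|\le\kappa U_i$ with $\kappa<\underline\kappa$. Take $(m,\eta)=(\gamma,\nu)$, so that $m_\pm=(1\pm\underline\kappa)\gamma$. Since $(1-\alpha)(1+\nu)=\nu$, (4) gives

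$$\nu/m_+\le(1-\alpha)\bar p\le\nu/m_-.$$

Now $\alpha b_i=p_i-(1-\alpha)\bar p$. Hence $\alpha b_i\le e^{\tau_i}/m_+$ if $\chi_i=+1$, and $\alpha b_i\ge e^{\tau_i}/m_-$ if $\chi_i=-1$.

For a saturated channel, $y_iu_i=\chi_iU_i|y_i|$, and $u_i+d_i$ has the sign of $u_i$. Its term in the sum (11) is therefore at most

$$-\frac{e^{\tau_i}U_i|y_i|}{\gamma}\cdot\frac{\underline\kappa-\kappa}{1+\chi_i\underline\kappa}.$$

Each unsaturated term is at most $C|y_i|$. Thus (12) holds and Lemma 3 applies.

*Case (b): the equalities in (ii).* Let $\|d\|\le\kappa U_*$ with $\kappa<\overline\kappa$, and take $(m,\eta)=(\alpha\gamma,0)$. Since $e^{\tau_i}/\gamma=\alpha(1+\chi_i\overline\kappa)p_i$, a saturated term in (11) equals

$$\alpha b_iy_id_i-\alpha\overline\kappa U_ia_i|y_i|.$$

An unsaturated term differs from this expression by at most $C|y_i|$. The Cauchy–Schwarz inequality and Lemma 4 give

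$$\dot V/\theta\le-\alpha U_*(\overline\kappa-\kappa)\|y\|\Big(\sum_i\pi_ib_i^2\Big)^{1/2}+C\sum_{i\in\mathcal N}|y_i|.$$

The square root is at least $\sum_i\pi_ib_i=\bar p\ge1/m_+$. Lemma 3 applies again. For $n=1$ the two load classes coincide.

*Case (c): statement (iii).* Write $|s|_M=(s^\top Ms)^{1/2}$. The indexed constants $c_1,C_0,\dots,C_4$ below are independent of $\gamma$. Fix $C_0$ with $\|\dot s\|\le C_0$, so that $\|\dot y\|\le C_0\theta$ by (7).

If $|y_i|\ge\|z\|_\infty+U^*$, then $u_i=-U_i\,\mathrm{sgn}\,s_i$. Summing over the channels gives

$$\tfrac12\tfrac d{dt}|s|_M^2\le\theta^{-1}\big[-(1-\kappa)U_*\|y\|+2nU^*(\|z\|_\infty+U^*)\big].$$

Hence there are $c_1,C_1$ such that

$$\tfrac d{dt}|s|_M\le-c_1\quad\text{whenever}\quad|s|_M^\alpha\ge C_1(\|z\|_\infty+U^*).\tag{15}$$

Next, $|z_i|$ can increase only when $y_iz_i\le0$, and then $|v_i|\ge|z_i|$. Therefore

$$\tfrac d{dt}|z_i|^{q+1}\le(q+1)U_i^q\|s\|^\beta/\gamma.\tag{16}$$

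Define $\Xi=\max\{\|z\|_\infty,\ |s|_M^\alpha/(4C_1)\}$ and $N=U^*+2C_0\gamma$. Suppose that $\Xi(0)\le A$ with $A\ge\max\{1,4N\}$. Put $T=C_2A^{1/\alpha}$, with $C_2$ to be fixed below. We show that $\Xi(T)\le A/2$ for large $A$.

*Step 1: the integrators grow little.* While $\|z\|_\infty\le2A$, (15) preserves $|s|_M^\alpha\le4C_1A$. Thus $\|s\|\le C_3A^{1/\alpha}$, with $C_3$ independent of $C_2$. Since $1+\beta=2\alpha$, (16) bounds the increase of $|z_i|^{q+1}$ over any such subinterval of $[0,T]$ by $C_4A^2/\gamma$. Because $q>1$, all large $A$ satisfy

$$C_4A^2/\gamma\le(A/4)^{q+1}.\tag{17}$$

Then $|z_i(t)|\le|z_i(t')|+A/4$ for $t'\le t$. In particular $\|z\|_\infty\le5A/4$, so these bounds hold on all of $[0,T]$.

*Step 2: every integrator unwinds.* Suppose that $z_i>N$ on $[0,t_1]\subset[0,T]$; the case $z_i<-N$ is symmetric. Whenever $|v_i|\le U_i$, we have $\lambda_i=1$ and $y_i\ge2C_0\gamma$, so

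$$\dot v_i\le\theta(C_0-y_i/\gamma)\le-C_0\theta.$$

Thus $v_i$ crosses the unsaturated strip at most once, and only downward. The crossing lasts at most $CA^{1/\alpha}$, because $1/\theta\le CA^{1/\alpha}$.

Before and after the crossing, $u_i$ is constant and equal to $\pm U_i$. The momentum $(Ms)_i$ then moves monotonically at speed at least $(1-\kappa)U_i$. Since $\|s\|\le C_3A^{1/\alpha}$, each of these two periods also lasts at most $CA^{1/\alpha}$.

These time bounds are independent of $C_2$ and $\gamma$. For large $C_2$, every $|z_i|$ is therefore at most $N$ at some time before $T/2$. Step 1 gives $\|z\|_\infty\le N+A/4\le A/2$ on $[T/2,T]$.

*Step 3: the sliding variable follows.* On $[T/2,T]$, (15) applies whenever $|s|_M^\alpha\ge C_1A$. If also $C_2\ge2(4C_1)^{1/\alpha}/c_1$, then $|s(T)|_M^\alpha\le C_1A$.

We conclude that $\Xi(T)\le A/2$ and $\Xi\le2A$ on $[0,T]$, for all $A\ge A_0$ and some $A_0$. Iterate with $A_k=\max\{2^{-k}\Xi(0),A_0\}$, using this value on the window numbered $k$. The durations of the windows with $A_k>A_0$ form a geometric series. So $\Xi\le2A_0$ from time $C\,\Xi(0)^{1/\alpha}$ onward. Restoring the units gives (14). $\square$

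*Remark 2:* For $q=1$, inequality (17) holds when $\gamma\ge16C_4$. The original weight therefore also tolerates any given $\kappa<1$ with any given constant inertia matrix, provided that the gain ratio is large enough. For $M=I$, Lemma 1 gives $\underline\kappa>1-1/(\alpha\gamma)$, and hence the dimension-free rule

$$k_1^2\ge\frac{k_2}{\alpha(1-\kappa)}.\tag{18}$$

*Remark 3:* Choosing $q=2$ costs one multiplication per channel and uses no knowledge of $M$ or $\kappa$. By (14), any accuracy $\varepsilon$ is then obtained by taking $k_1\ge(B/\varepsilon)^\alpha$ at fixed $\gamma$. The linear growth of the reaching time in $\|s(0)\|$ cannot be improved with bounded actuators.

**Corollary 3.2.** *Let $\alpha=1/2$, $M=I$ and $q\ge1$. Fix $\gamma$ and $\kappa<\kappa_\infty$. There is $\ell_0>0$ such that, for every Lipschitz load with $|d_i|\le\kappa U_i$ and $\|\dot d\|\le\ell_0k_1^2$, every solution of (6) reaches $s=0$, $z=-d$ in finite time and stays there.*

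*Proof:* In normalized units $\|\dot d\|\le\ell_0$, and we take $\ell_0\le1$. The state eventually remains in a compact set independent of $\ell_0$, and all constants below refer to that set. Put $\tilde z=z+d$, $\varrho^2=\|y\|^2+\|\tilde z\|^2$, and

$$g_i(v)=\frac{\mathrm{sat}_i(v)+d_i}{\lambda_i(v)^q},\qquad H=\frac{\|s\|}{\gamma}+\sum_i\int_{-d_i}^{z_i}g_i(v)\,dv.$$

Each $g_i$ is continuous and vanishes at $-d_i$. On bounded sets its slope lies between positive constants. Hence $c\varrho^2\le H\le C\varrho^2$. Using $\dot s_i=\lambda_i^qg_i(v_i)$ and $\theta=1/\|y\|$, we obtain for $s\ne0$

$$\dot H\le\frac\theta\gamma\sum_i\lambda_i^qy_i\big[g_i(z_i-y_i)-g_i(z_i)\big]+C\ell_0\varrho\le-c\|y\|+C\ell_0\varrho.$$

Moreover, $\dot s_i$ is $\tilde z_i-y_i$ times a factor between positive constants, and $|s^\top\dot{\tilde z}|\le C\|y\|^2$. So

$$\tfrac d{dt}(s^\top\tilde z)\ge c\|\tilde z\|^2-C\|y\|^2.$$

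Choose first $\delta$ and then $\ell_0$ small. The function $\mathcal H=H^{3/2}-\delta s^\top\tilde z$ is then comparable to $\varrho^3$ and satisfies $\dot{\mathcal H}\le-c\mathcal H^{2/3}$. At almost every time with $s=0$, we have $\dot s=0$, hence $\tilde z=0$ and $\mathcal H=\dot{\mathcal H}=0$. The inequality thus holds almost everywhere and gives finite-time convergence. $\square$

## 4 Results and Discussion

### 4.1 Quantitative Comparisons

Table 2 lists rounded evaluations of (8) and (13). No proof depends on them. The exponent $0.7$ is the nominal one in [1], and $\gamma=8/35$ is the boundary of the gain range admitted there. The last row is the classical tuning $k_1=1.5\sqrt L$, $k_2=1.1L$.

**Table 2.** Bounds on both margins for $q=1$ and $M=I$, valid in every dimension.

| $\alpha$ | $\gamma$ | $\underline\kappa$ | $\overline\kappa$ | (13) holds |
|---|---|---|---|---|
| 0.7 | 8/35 | 0.46 | 0.52 | Yes |
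| 0.7 | 0.5 | 0.60 | 0.66 | Yes |
| 0.7 | 2 | 0.82 | 0.86 | No |
| 0.7 | 10 | 0.95 | 0.96 | No |
| 0.5 | 45/22 | 0.73 | 0.82 | No |

Gains near the admitted boundary thus leave almost half of the actuator range unusable against non-smooth loads. Scaling the gains at fixed $\gamma$ does not recover it, whereas any $q>1$ recovers all of it.

As $\gamma\to0$, the numbers $\overline\kappa$ and $T_\pm$ are all asymptotic to $\frac\pi2\sqrt{\alpha\gamma}$. So (13) holds for small $\gamma$ whenever $\alpha>1/2$. It also holds for any fixed $\gamma$ when $\alpha$ is close enough to one.

As $\gamma\to\infty$, the limit $e^{T_+(m)}/m\to1$ gives $1-\overline\kappa\sim m_0/(\alpha\gamma)$, where $m_0=e^{-T_-(m_0)}\approx0.33$. Rule (18) is therefore within a factor of about three of the necessary gain ratio as $\kappa\to1$.

### 4.2 Limitations

For $q=1$ and $n\ge2$, the box margin is enclosed but not determined. The same is true of the ball margin when (13) fails. The boundedness results assume $h=0$, and only divergence is proved for $h>0$. Gain adaptation is not analyzed. Configuration-dependent inertia and Coriolis terms are covered only to the extent that they fit within the bounded load.

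## 5 Conclusion

For fixed gains, identity inertia and an unfiltered coefficient, the saturation weight of [1] lies exactly between the powers with no disturbance margin and those with full margin. At this critical power, the usable fraction of the actuator is enclosed by explicit functions of $\alpha$ and $k_1^2/k_2$, independently of the number of channels. Any larger power gives global ultimate boundedness for every load level below the actuator limit, for all positive gains and any constant symmetric positive definite inertia matrix.
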